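\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:~~}}{\hspace*{\fill}$\Box$\smallskip}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\title{The Exact Gains-from-Trade Guarantee of the Random-Offerer Mechanism for Regular Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider bilateral trade with independent private values. In the random-offerer mechanism a fair coin selects the seller or the buyer, who then makes a profit-maximizing take-it-or-leave-it offer. Babaioff, Dobzinski, and Kupfer showed that this mechanism may obtain less than a $0.495$-fraction of the first-best gains from trade. When both distributions are regular, later work places the worst-case fraction between $1/e\approx0.368$ and $0.4603$. We determine this fraction exactly: it is a constant $\rho=0.4481\ldots$, characterized by a one-dimensional differential equation. We construct regular distributions whose ratio approaches $\rho$, and prove that every pair of regular distributions with bounded support has ratio at least $\rho$. The same constant is tight for the better of the two offering mechanisms. Irregular distributions with ratio below $0.437$ are known, so regularity strictly improves the guarantee.
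\end{abstract}

\section{Introduction}

A seller owns an item that he values at $s\geq0$, and a buyer values it at $b\geq0$. The values are private and are drawn independently from known distributions, which we describe by
$$S(p)=\Pr[s\leq p],\qquad D(p)=\Pr[b\geq p].$$
The \emph{first-best} gains from trade (GFT) are $OPT=E[(b-s)_+]=\int D(p)S(p)\,dp$. By the theorem of Myerson and Satterthwaite \cite{MS}, incentive compatible, individually rational and budget-balanced mechanisms cannot in general obtain $OPT$.

In the \emph{seller-offering} mechanism the seller posts a price $p$ that maximizes $(p-s)D(p)$. In the \emph{buyer-offering} mechanism the buyer posts a price that maximizes $(b-p)S(p)$. We write $SO$ and $BO$ for their expected GFT. The \emph{random-offerer} mechanism runs each with probability $\frac12$.

The buyer's distribution is \emph{regular} if $1/D$ is convex on the set where $D>0$, and the seller's distribution is regular if $1/S$ is convex on the set where $S>0$. For distributions with densities this is the usual requirement that the virtual value $\varphi(b)=b+D(b)/D'(b)$ and the virtual cost $\psi(s)=s+S(s)/S'(s)$ be nondecreasing. It is the assumption under which Myerson and Satterthwaite derive the optimal feasible (\emph{second-best}) mechanism. The definition also allows an atom at the highest buyer value and at the lowest seller value.

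\subsection*{Some Related Work}

Brustle et al.\ \cite{BCWZ} proved that the random-offerer mechanism obtains half of the second-best GFT. Deng et al.\ \cite{DMSW} gave the first constant guarantee with respect to $OPT$, namely $1/8.23$. It was raised to $1/3.15$ by Fei \cite{Fei}, to $1/\pi$ by Jo \cite{Jo}, and to $1/e$ by Bei, Wu, and Zhou \cite{BWZ}. These bounds hold for arbitrary distributions, and we know of no better published bound for regular ones. Under the stronger assumption that the buyer has a monotone hazard rate, $SO\geq OPT/(e-1)$ \cite{Fei}.

In the other direction, Cai et al.\ \cite{CGMZ} and Babaioff, Dobzinski, and Kupfer \cite{BDK} showed that the ratio can be less than $\frac12$. The latter obtain a ratio below $0.495$ from a perturbed equal revenue distribution and its mirror image. Cai et al.\ \cite{CGLM} reached $0.482$. Jo \cite{Jo} reached $0.4603$ with a regular pair: the buyer is equal revenue, and the seller has a power-like lower tail followed by a segment of constant virtual cost. Shang and Chen \cite{SC} reached $0.43695$ with recursively built distributions that are not regular.

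\subsection*{Our Result}

For regular distributions we replace the bound $0.495$ of \cite{BDK} by the exact constant.

\begin{theorem}\label{thm-main}
Let $\rho=\frac1{2K}$, where $K$ is the constant of Lemma \ref{lem:K}, so that $0.4481<\rho<0.4482$. The following hold however the offerers break ties.
\begin{enumerate}
\item For every $\varepsilon>0$ there are regular atomless distributions on $[0,1]$ with $SO=BO<(\rho+\varepsilon)\cdot OPT$.
\item For every pair of regular distributions with bounded support, $\frac{SO+BO}2\geq\rho\cdot OPT$.
\end{enumerate}
\end{theorem}

Thus, within the regular class, the theorem improves both the hard instance of \cite{Jo} and the guarantee of \cite{BWZ}. It does not lower the bound of \cite{SC} for unrestricted distributions. It shows that this bound cannot be reached with regular ones.

Our hard distributions combine the mirror symmetry of \cite{BDK} with the shape of Jo's seller, and use an optimal tail on both sides. Most of the work goes into Part 2. As in \cite{SC}, we study a linear combination of $OPT$, $SO$ and $BO$. We sweep over the values from left to right and bound the accumulated combination by potential functions, in the manner of a verification argument in optimal control. The potential depends on which agent currently shades his offer more. The main difficulty is that the two agents may exchange this role any number of times, and nothing can be lost at an exchange.

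\subsection*{Future Directions}

Our proof uses the regularity of both agents, and it would be interesting to find the exact guarantee when only one of them is regular. One may also ask for the exact guarantee under monotone hazard rates, or for the set of all pairs $(SO/OPT,\,BO/OPT)$ that regular distributions can produce.

\section{The Hard Distributions (Proof of Theorem \ref{thm-main}, Part 1)}\label{sec-hard}

For a parameter $K$ we write $\kappa=K-1$ and
$$J=OPT-K\cdot(SO+BO).$$
All decimal bounds in the paper come from evaluating explicit elementary expressions and rounding in the safe direction.

\subsection{The Constant}

Let $K\in[1.1156,1.1158]$. Define $\beta(z)=\ln\frac1z-1+z$ and, for $\omega\geq0$,
$$\HH(\omega)=\max_{0<z<1}\ \big(K\beta(z)-\omega\big)\frac z{1-z}.$$
By the first-order condition, the maximizer is the unique $z\in(0,\frac12)$ with $\omega=K(\beta(z)-(1-z)^2)$. It decreases with $\omega$, and
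\begin{equation}\label{eq:H}
\HH=Kz(1-z),\qquad \HH'=-\frac z{1-z},\qquad \HH''=\frac z{K(1-z)^3(1-2z)}.
\end{equation}
Let $z_0<\frac12$ solve $Kz_0(1-z_0)=\kappa$, and let $V=K(\beta(z_0)-(1-z_0)^2)$. Then $\HH(V)=\kappa$. The next two lemmas are proved in Appendix \ref{app:constant}.

\begin{lemma}\label{lem:ode}
The equation
\begin{equation}\label{eq:ode}
x\,\Omega'(x)+\kappa+Kx=\HH(\Omega(x)),\qquad \Omega(0+)=V,
\end{equation}
has a unique solution on $(0,0.15]$. It depends continuously on $K$ and satisfies
$$0.5348-0.985x\leq\Omega(x)\leq0.5362-0.984x+0.08x^2,\qquad 0.129x\leq\HH(\Omega(x))-\kappa\leq0.18x.$$
In particular $-K\leq\Omega'\leq-0.93$. The maximizer $z(x)$ in $\HH(\Omega(x))$ lies in $[0.117,0.15]$.
\end{lemma}

We will see that $\Omega$ measures how much a tail adds to $J$. The equal revenue part between the two tails subtracts an amount measured by
$$\overline\Omega(x)=\Big(\kappa+\frac x{1+x}\Big)\ln\frac1x.$$

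\begin{lemma}\label{lem:K}
There are $K\in(1.1156,1.1158)$ and $x_*\in[0.02,0.06]$ such that $\Omega\leq\overline\Omega$ on $(0,0.15]$, with equality at $x_*$.
\end{lemma}

From now on we fix such a $K$. Theorem \ref{thm-main} implies that it is unique.

\subsection{The Distributions}

Let $a=\frac{x_*}{1+x_*}$ and $\bar a=1-a$, so that $a/\bar a=x_*$. We first define $S$ and $D$ without normalizing them. Let $S$ be the continuous function on $(0,1)$ with
$$
\frac{p\,S'(p)}{S(p)}=\frac{z(p/\bar a)}{1-z(p/\bar a)}\quad\text{for }p<a,
\qquad\qquad S(p)=\frac1{1-p}\quad\text{for }p\geq a,
$$
and let $D(p)=S(1-p)$. Near $0$ we have $S(p)=O(p^{0.13})$, so $OPT$ is finite.

The virtual cost is $\psi(s)=s/z(s/\bar a)$ on $(0,a)$ and $\psi(s)=1$ on $(a,1)$. By Lemma \ref{lem:ode},
$$z'=\frac{-\Omega'\,z}{K(1-z)(1-2z)}\leq0.26.$$
Hence $xz'(x)<z(x)$ for $x\leq x_*$, and $\psi$ is strictly increasing on $(0,a)$. Also $\psi(a-)=\bar ax_*/z(x_*)<\bar a$. So $1/S$ is convex, every buyer value in $(0,1)$ has a unique optimal offer, and this offer is at most $a$. Buyer values in $[\bar a,1)$ offer exactly $a$. The mirror statements hold for the seller's offers.

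\begin{lemma}\label{lem:zero}
For these $S$ and $D$ it holds that $J=0$.
\end{lemma}
\begin{proof}
Suppose first that the seller values below $a$ are raised to $a$ and the buyer values above $\bar a$ are lowered to $\bar a$. Then every seller who can trade offers $\bar a$, and every buyer who can trade offers $a$. Since $S(a)=D(\bar a)=1+x_*$, the value of $J$ is
$$\int_a^{\bar a}\frac{dp}{p(1-p)}-2K(1+x_*)\ln\frac1{x_*}=-2S(a)\,\overline\Omega(x_*).$$

Now restore the seller values. A seller with value $s<a$ still offers $\bar a$. In the buyer-offering mechanism he misses the buyers in $(s,\psi(s))$, which loses GFT $\int_s^{\psi(s)}(\frac1p-\frac1{\psi(s)})\,dp=\beta(z)$, where $z=z(s/\bar a)$. His contribution to $J$ is therefore $K\beta(z)-X(s)$, where $X(s)=\kappa\ln\frac{\bar a}s+K\frac{\bar a-s}{\bar a}$. Before the change it was $-X(a)$. Integrating by parts and using (\ref{eq:ode}), $J$ increases by
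$$\int_0^a\Big(K\beta(z)S'(s)-\Big(\frac\kappa s+\frac K{\bar a}\Big)S(s)\Big)ds=\int_0^a\frac d{ds}\Big(S(s)\,\Omega(s/\bar a)\Big)ds=S(a)\,\Omega(x_*).$$

Restoring the buyer values has the same effect, and the two effects add up. Indeed, the only pairs affected by both changes have $s\leq a$ and $b\geq\bar a$. These pairs always trade in both mechanisms, and their gain $b-s$ is additive. Hence $J=2S(a)(\Omega(x_*)-\overline\Omega(x_*))=0$.
\end{proof}

To complete the proof of Part 1, take $\min\{1,\tau S\}$ and $\min\{1,\tau D\}$ for $0<\tau<a$. These describe regular atomless distributions on $[0,1]$. Up to scaling, they only remove the buyer values below $\tau$ and the seller values above $1-\tau$, and no remaining value changes its offer. By symmetry $SO=BO$. By monotone convergence and Lemma \ref{lem:zero}, $SO/OPT$ tends to $\frac1{2K}$ as $\tau\to0$.

\section{The Matching Guarantee (Proof of Theorem \ref{thm-main}, Part 2)}\label{sec-guarantee}

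We need to show that $J\leq0$. We first introduce the potentials, then treat piecewise equal revenue distributions, and finally pass to general regular distributions.

\subsection{Profiles and Potentials}

A \emph{profile} is a piecewise linear, convex, nondecreasing function $u:[0,1]\to(0,1]$ with $u(t)\geq t$. For $x\in(0,1]$ let $u_x(t)=x+(1-x)t$. For a profile $u$ with $u(0)=x$, define
$$W(u)=\int_0^1\frac{dt}{u(t)},\qquad \eta(u)=\frac2x\int_0^1(u_x-u)\,dt,\qquad F(u)=f(x)-\frac{\eta(u)}3,$$
where $f(x)=\Omega(x)/(1-x)$ for $x\leq0.15$ and $f(x)=f(0.15)$ for $x\geq0.15$. Since $\max\{x,t\}\leq u(t)\leq u_x(t)$, we have
\begin{equation}\label{eq:basic}
0\leq\eta(u)\leq1-x,\qquad x\leq e^{1-W(u)}.
\end{equation}

Suppose that $1/D$ and $1/S$ are convex and piecewise linear on an interval $[c,r]$. Consider
$$u(t)=\frac{D(r)}{D(c+t(r-c))},\qquad v(t)=\frac{S(c)}{S(r-t(r-c))}.$$
The function $u$ is a profile if $r$ is a best offer in $[c,r]$ for the seller value $c$. The function $v$ is a profile if $c$ is a best offer in $[c,r]$ for the buyer value $r$. In these cases we define, respectively, the potentials
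$$\Phi_D(c,r)=(r-c)D(r)F(u),\qquad \Phi_S(c,r)=(r-c)S(c)F(v).$$
We also write $B_D(c,r)=\int_c^r(D(p)-D(r))\,dp$ and $B_S(c,r)=\int_c^r(S(p)-S(c))\,dp$. The next lemma, proved in Appendix \ref{app:growth}, says how the potentials change. They are locally Lipschitz for $c<r$, and inequalities for derivatives are meant almost everywhere.

\begin{lemma}\label{lem:growth}
Every profile has $F(u)\geq\frac16$. Moreover:
\begin{enumerate}
\item[(a)] For every $p\in(c,r]$, respectively $p\in[c,r)$,
\begin{align*}
\kappa D(c)+KD(r)+\partial_c\Phi_D&\geq\max\Big\{0,\frac{KB_D(c,p)-\Phi_D}{p-c}\Big\},\\
\kappa S(r)+KS(c)-\partial_r\Phi_S&\geq\max\Big\{0,\frac{KB_S(p,r)-\Phi_S}{r-p}\Big\}.
\end{align*}
\item[(b)] If $(r-c)D(r)$ is constant as $r$ varies, then $\partial_r\Phi_D\geq-D(r)/3$. If $(r-c)S(c)$ is constant as $c$ varies, then $\partial_c\Phi_S\leq S(c)/3$.
\end{enumerate}
\end{lemma}

To pass from one agent's potential to the other's we use
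$$C(u,v)=KW(u)+KW(v)-\int_0^1\frac{dt}{u(t)v(1-t)},\qquad F^*(u)=\inf_v\big(C(u,v)-F(v)\big),$$
where the infimum is over all profiles. We do not compute $F^*$. We compare it with the continuous function $\lambda$ given by
$$\lambda(w)=\frac16\quad\text{for }w\leq5,\qquad\qquad\lambda'(w)=\kappa-\frac{w-1}{e^{w-1}-w}\quad\text{for }w>5.$$
Note that $0\leq\lambda'\leq\kappa$. The following lemma is proved in Appendix \ref{app:compare}.

\begin{lemma}\label{lem:compare}
Every profile $u$ satisfies
$$\max\{F(u),\lambda(W(u))\}\ \leq\ F^*(u)\ \leq\ \lambda(W(u))+K-\tfrac13.$$
\end{lemma}

\subsection{Piecewise Equal Revenue Distributions}\label{sec:piecewise}

In this subsection $s\geq0$, $b\leq1$, and $1/D$ and $1/S$ are finite, convex and piecewise linear on $[0,1]$. We also assume that the seller value $0$ and the buyer value $1$, which are atoms, have unique optimal offers. Values outside $[0,1]$ never trade and are ignored. The argument does not use the bounds $D,S\leq1$.

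The functions $\varphi$ and $\psi$ are now nondecreasing step functions, which are infinite where $D$ or $S$ is flat. The derivative of $(p-s)D(p)$ has the sign of $s-\varphi(p)$. So the seller's profit is unimodal in $p$ and, up to null sets, a buyer $b<1$ trades in the seller-offering mechanism exactly when $s<\varphi(b)$. Likewise, a seller $s>0$ trades in the buyer-offering mechanism exactly when $b>\psi(s)$.

\paragraph{The sweep.} We continuously increase three numbers $c,P,r$ while maintaining that
\begin{center}
$P$ is an optimal offer of the seller value $c$, and $c$ is an optimal offer of the buyer value $r$.
\end{center}
We start with $c=r=0$ and stop when $r$ first reaches $1$. The admissible pairs $(c,P)$ form a monotone staircase, and so do the admissible pairs $(c,r)$. The sweep can therefore be made of finitely many moves, each changing one of the three numbers. In a $P$-move, $(P-c)D(P)$ is constant. In a $c$-move, $(r-c)S(c)$ is constant and $r=\psi(c)$.

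We abbreviate
$$\Lambda=r-c,\qquad\sigma=S(c),\qquad\delta=D(r),\qquad m=\Lambda\delta.$$
Let $u$ and $v$ be the functions associated with $[c,r]$ above. After the start, $v$ is always a profile, and $u$ is a profile whenever $r\leq P$. A time is \emph{balanced} if $r=P$.

\paragraph{Two running totals.} Let $X(s,p)=\kappa\int_s^1D+K\big((p-s)D(p)+\int_p^1D\big)$. A seller value $s\in(0,c]$ that offers $p$ contributes $KB_D(s,\psi(s))-X(s,p)$ to $J$, because $B_D(s,\psi(s))$ is the GFT that it misses in the buyer-offering mechanism. For the atom at $0$ the first term is absent. Let $L$ be the total contribution of the seller values in $[0,c]$, plus $\sigma X(c,P)$. Then $L=0$ at the start, and
\begin{equation}\label{eq:dL}
dL=\sigma\Big(\frac{KB_D(c,r)}\Lambda-\kappa D(c)-KD(P)\Big)dc-K\sigma D(P)\,dP,\qquad d\sigma=\frac\sigma\Lambda\,dc.
\end{equation}

Let $M$ be the value of $J$ when the buyer values above $r$ are lowered to $r$ and offer $c$, and the sellers' offers are capped at $r$. Then $M=J$ at the end of the sweep. The atom at $r$ contributes $-\delta\big(\kappa\int_0^rS+K\Lambda\sigma+K\int_0^cS\big)$ to $M$. A buyer value $b<r$ contributes the analogous amount per unit of mass, plus $K$ times the GFT that it misses in the seller-offering mechanism. While $r\geq P$ we have $\varphi(r)\geq c$ during $r$-moves, and so
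\begin{equation}\label{eq:dM}
dM=\delta\Big(\frac{KB_S(\varphi(r),r)}{r-\varphi(r)}-\kappa S(r)-K\sigma\Big)dr-K\delta\sigma\,dc,\qquad d\delta=-\frac{\delta\,dr}{r-\varphi(r)}.
\end{equation}

Finally, let
$$T=\int_c^rDS-K\delta\int_c^rS-K\sigma\int_c^rD,$$
which equals $-\sigma m\,C(u,v)$ when $r\leq P$. We claim that
\begin{equation}\label{eq:MLT}
M=L+T\qquad\text{at every balanced time.}
\end{equation}
To see this, take the instance that defines $M$ and raise the seller values in $[0,c]$ to $c$. Let all sellers offer $r$ and all buyers above $c$ offer $c$. The value of $J$ is now $T$. The contribution of the seller values above $c$ has not changed. The contribution of the others has decreased by $L$, since all their offers are at most $r$, so that capping the buyer at $r$ changes all the relevant terms $X$ by the same constant.

\paragraph{Completions.} Fix a time after the start and an arbitrary profile $v'$. The \emph{completion by $v'$} at this time keeps $S$ on $[0,c]$ and redefines it on $[c,r]$ as $S(p)=\sigma/v'((r-p)/\Lambda)$. The new $1/S$ is convex on $[0,r]$, because both of its parts lie above the line $(r-p)/(\sigma\Lambda)$ and touch it at $c$. For the same reason, no buyer value in $[c,r]$ prefers an offer above $c$ to the offer $c$. Hence the sweep up to the fixed time is also a sweep for the completion, and it has the same $L$, $\sigma$, $m$ and $u$ at all earlier times. The quantities $M$, $T$ and $v$ may change. They involve $S$ only on $[0,r]$, and (\ref{eq:dM}) and (\ref{eq:MLT}) remain valid.

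\medskip
We now show that every balanced time satisfies
\begin{equation}\label{eq:inv}
L\leq\sigma m\,F^*(u).
\end{equation}

\begin{lemma}\label{lem:A}
Inequality (\ref{eq:inv}) holds at the first balanced time. If it holds at a balanced time $\tau_0$, and $r\leq P$ from $\tau_0$ until a balanced time $\tau_1$, then it holds at $\tau_1$.
\end{lemma}
\begin{proof}
Throughout the proof $r\leq P$. Let $w=W(u)=\frac1m\int_c^rD$, and consider
$$Z_1=L-\sigma\Phi_D(c,P),\qquad Z_2=L-\sigma m\lambda(w).$$

\emph{Step 1: $Z_1$ does not increase.} It is constant in $r$-moves. For $P$-moves use (\ref{eq:dL}) and Lemma \ref{lem:growth}(b). For $c$-moves use (\ref{eq:dL}) and Lemma \ref{lem:growth}(a) on the interval $[c,P]$ with $p=r$. At the start $r<P$ and $Z_1\leq0$. Since $F\leq F^*$, the first claim follows.

\emph{Step 2: $\min\{Z_1,Z_2\}$ does not increase.} If $w\leq5$ then $Z_1\leq Z_2$, because $F\geq\frac16$ and $(P-c)D(P)\geq m$. So it suffices to show that $Z_2$ does not increase while $w>5$. This is clear for $P$-moves.

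In a $c$-move, $\sigma m$ is constant and $m\,dw=(\delta w-D(c))\,dc$. Hence
$$\frac1\sigma\frac{dZ_2}{dc}=\delta(w-K)-KD(P)-\frac{w-1}{e^{w-1}-w}\big(D(c)-\delta w\big).$$
This is negative, since $D(c)\geq\delta e^{w-1}$ by (\ref{eq:basic}).

In an $r$-move, $L$ and $\sigma$ are constant and $dm=\theta\delta\,dr$, where $\theta=1-u'(1)$. Since $u$ is a profile, $0\leq\theta\leq u(0)\leq e^{1-w}\leq1/w$. Hence
$$d\big(m\lambda(w)\big)=\big((1-w\theta)\lambda'(w)+\theta\lambda(w)\big)\delta\,dr\geq0.$$

\emph{Step 3: leaving a balanced time.} Let $N=m+\int_r^PD-(P-c)D(P)$, which vanishes at balanced times. Let $\tau$ be the first time in $[\tau_0,\tau_1]$ at which $KN=(K-\frac13)m$, or $\tau=\tau_1$ if there is no such time. We claim that
\begin{equation}\label{eq:step3}
L\leq\sigma\big(mF^*(u)-KN\big)\qquad\text{at time }\tau.
\end{equation}
Take any profile $v'$, pass to the completion by $v'$ at time $\tau$, and consider on $[\tau_0,\tau]$
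$$Z_3=L+T+\delta\Phi_S(c,r)+K\sigma N=L-\sigma m\big(C(u,v)-F(v)\big)+K\sigma N.$$
By (\ref{eq:inv}), $Z_3\leq0$ at $\tau_0$. We check the three kinds of moves.
\begin{itemize}
\item In a $P$-move, $dN=D(P)\,dP$, so $Z_3$ is constant.
\item In a $c$-move, $dL+dT=-K\sigma D(P)\,dc$ and $dN=(D(P)-\delta)\,dc$. By Lemma \ref{lem:growth}(b) and the choice of $\tau$,
$$dZ_3\leq\frac\sigma\Lambda\Big(KN-\big(K-\tfrac13\big)m\Big)dc\leq0.$$
\item In an $r$-move, $dN=-\Lambda|d\delta|$, and so
$$dZ_3=\big(KB_S(c,r)-\Phi_S\big)|d\delta|-\delta\big(\kappa S(r)+K\sigma-\partial_r\Phi_S\big)dr.$$
Since $r\leq P$, we have $|d\delta|\leq\delta\,dr/\Lambda$. So $dZ_3\leq0$ by Lemma \ref{lem:growth}(a) with $p=c$.
\end{itemize}
Thus $Z_3\leq0$ at time $\tau$, when $v=v'$. Taking the infimum over $v'$ gives (\ref{eq:step3}).

If $\tau=\tau_1$, then (\ref{eq:step3}) is (\ref{eq:inv}). Otherwise (\ref{eq:step3}) and the upper bound of Lemma \ref{lem:compare} give $Z_2\leq0$ at $\tau$. By Step 2, $\min\{Z_1,Z_2\}\leq0$ at $\tau_1$. The lower bound of Lemma \ref{lem:compare} now gives (\ref{eq:inv}).
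\end{proof}

\begin{lemma}\label{lem:B}
Suppose that (\ref{eq:inv}) holds at a balanced time $\tau_0$ and that $r\geq P$ on $[\tau_0,\tau_1]$. Then $M\leq0$ at $\tau_1$. If $\tau_1$ is balanced, then (\ref{eq:inv}) holds at $\tau_1$.
\end{lemma}
\begin{proof}
Let $Z=M+\delta\Phi_S(c,r)$. By (\ref{eq:MLT}), at balanced times $Z=L-\sigma m(C(u,v)-F(v))$, so $Z\leq0$ at $\tau_0$. The quantity $Z$ is constant in $P$-moves. By (\ref{eq:dM}), it does not increase in $c$-moves (Lemma \ref{lem:growth}(b)) or in $r$-moves (Lemma \ref{lem:growth}(a) with $p=\varphi(r)$). Hence $M\leq Z\leq0$ at $\tau_1$.

If $\tau_1$ is balanced, apply the same argument to the completion at $\tau_1$ by an arbitrary profile $v'$. It gives $L\leq\sigma m(C(u,v')-F(v'))$ at $\tau_1$ for every $v'$, which is (\ref{eq:inv}).
\end{proof}

The sweep starts with $r<P$ and ends with $r=1\geq P$. It splits, at balanced times, into finitely many intervals on each of which either $r\leq P$ or $r\geq P$. We may take the last interval, possibly a single point, to be of the second kind. By induction, Lemmas \ref{lem:A} and \ref{lem:B} give $J=M\leq0$ at the end.

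\subsection{Back to Regular Distributions}

Take regular distributions with bounded support and $OPT>0$, and any tie-breaking rule. First add a small $\varepsilon>0$ to the seller's value. This decreases $OPT$ by at most $\varepsilon$. It does not increase $SO$, since a seller with a strictly higher value trades with a smaller set of buyers, however ties are broken. It does not increase $BO$ either, since the shift is equivalent to lowering the buyer's value by $\varepsilon$. Among the values that can make a positive profit, only countably many have more than one optimal offer. So for all but countably many $\varepsilon$ these offers are almost surely unique, and it suffices to prove $J\leq0$ in this case.

Let $\underline s<\overline b$ be the lowest seller value and the highest buyer value. Restricted to $[\underline s,\overline b]$, both $D$ and $S$ are continuous. Take closed intervals $I_n\subset(\underline s,\overline b)$ whose endpoints tend to $\underline s$ and $\overline b$. Raise the seller values below $I_n$ to its left endpoint and lower the buyer values above $I_n$ to its right endpoint. On $I_n$, replace $1/D$ and $1/S$ by linear interpolations on a grid so fine that $D$ and $S$ change by at most $1/n$. The new virtual values and costs take finitely many values, so after trimming $I_n$ slightly the two atoms have unique offers. Up to an affine change of prices, this is an instance of Section \ref{sec:piecewise}, and so it has $J\leq0$.

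Couple the instances by quantiles, and let $n\to\infty$. The values that can trade converge, and by uniqueness so do their optimal offers. The GFT of a seller $s$ who offers $p$ is $(p-s)D(p)+\int_p^\infty D$, and there is a mirror formula for the buyer. By bounded convergence, $SO$, $BO$ and $OPT$ all converge. Hence $J\leq0$, which completes the proof of Theorem \ref{thm-main}.

\section{The ``Best-of'' Mechanism}

The ``best-of'' mechanism of \cite{BDK} uses the distributions to select the offerer with the larger GFT. It obtains at least $(SO+BO)/2$, and the distributions of Section \ref{sec-hard} have $SO=BO$. Theorem \ref{thm-main} therefore gives:

\begin{corollary}
Over pairs of regular distributions with bounded support and $OPT>0$, the infimum of $\max\{SO,BO\}/OPT$ is $\rho$. In particular, a coin whose bias depends on the distributions has no better guarantee on this class than the fair coin.
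\end{corollary}

\appendix
\section{The Constant (Proofs of Lemmas \ref{lem:ode} and \ref{lem:K})}\label{app:constant}

\subsection{Proof of Lemma \ref{lem:ode}}

As $K$ goes from $1.1156$ to $1.1158$, $z_0$ increases from $0.11740\ldots$ to $0.11761\ldots$. The number $V=\max_z(K\beta(z)-\kappa\frac{1-z}z)$ decreases from $0.53610\ldots$ to $0.53485\ldots$. Also $0.984\leq K(1-z_0)\leq0.985$. Let
$$\omega_-(x)=V-K(1-z_0)x,\qquad\omega_+(x)=\omega_-(x)+0.08x^2.$$
On $[0,0.15]$ both functions take values in $[0.387,V]$. On this range of values the maximizer lies in $[z_0,0.15]$, because $K(\beta(0.15)-0.85^2)<0.363$. By (\ref{eq:H}), there $0.133\leq-\HH'\leq0.18$ and $0\leq\HH''\leq0.32$. Expanding around $V$,
$$\kappa+Kz_0x\leq\HH(\omega_-(x)),\qquad\HH(\omega_+(x))\leq\HH(\omega_-(x))\leq\kappa+Kz_0x+0.16x^2.$$
So $\omega_-$ is a subsolution of (\ref{eq:ode}) and $\omega_+$ is a supersolution. A solution that starts between them at $x=\varepsilon$ stays between them. The bounds on $\HH'$ then give $0.129x\leq\HH(\Omega)-\kappa\leq0.18x$, and hence $-K\leq\Omega'\leq-0.93$.

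Letting $\varepsilon\to0$, the Arzel\`a--Ascoli theorem gives a solution on $(0,0.15]$ with all the stated bounds. For two solutions that tend to $V$, the function $x^{0.1}|\Omega_1-\Omega_2|$ is nonincreasing near $0$ and tends to $0$ at $0$, so they coincide. Uniqueness and the same compactness argument give continuity in $K$, uniformly in $x$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:K}}

For every $K$ in the range, $\overline\Omega-\Omega$ is at least
$$\Delta(x)=\Big(0.1156+\frac x{1+x}\Big)\ln\frac1x-\big(0.5362-0.984x+0.08x^2\big).$$
We have
$$x\Delta'(x)=-0.1156+\frac{x\ln(1/x)}{(1+x)^2}+\frac{x^2}{1+x}-0.016x-0.16x^2.$$
This is increasing on $(0,0.15]$, since the second term has derivative at least $0.3$ there. It is negative at $0.02$ and positive at $0.06$. So $\Delta$ is convex in $\ln x$, decreasing on $(0,0.02]$, and increasing on $[0.06,0.15]$. Since $\Delta(0.02)>0.012$ and $\Delta(0.06)>0.007$, we have $\Omega<\overline\Omega$ outside $[0.02,0.06]$.

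For $K=1.1156$ we have $\Omega(0.038)\geq\omega_-(0.038)>0.4986$, whereas $\overline\Omega(0.038)<0.4978$. For $K=1.1158$ we have $V<0.5349$, and so
$$\overline\Omega(x)-\Omega(x)\geq\Delta(x)+0.0002\ln\tfrac1x+0.0013.$$
The right-hand side is convex in $\ln x$. At $x=0.038$ it exceeds $0.0007$, and its derivative with respect to $\ln x$ is less than $0.0002$ in absolute value. It is therefore positive on $[0.02,0.06]$. By continuity, the minimum of $\overline\Omega-\Omega$ over $[0.02,0.06]$ vanishes for some intermediate $K$. \hfill$\Box$

\section{Growth of the Potentials (Proof of Lemma \ref{lem:growth})}\label{app:growth}

The statements on $\Phi_S$ are mirror images of those on $\Phi_D$, so we only treat $\Phi_D$. In this appendix and the next we write
$$h(x)=W(u_x)=\frac{\ln(1/x)}{1-x},\qquad\alpha(x)=xh(x)=\int_0^1\frac{x\,dt}{t+(1-t)x},$$
with $h(1)=1$. The function $h$ is decreasing, and $\alpha$ is increasing and concave. For a profile $u$ we write $x=u(0)$, $\eta=\eta(u)$ and $g=u_x-u$. The function $g$ is concave and vanishes at $0$ and $1$. It satisfies $0\leq g(t)\leq x(1-t)$ and $\max g\leq2\int g=x\eta$.

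By Lemma \ref{lem:ode}, $f$ is nonincreasing and $f_0=f(0.15)$ lies in $[0.4553,0.4593]$. We extend $\Omega$ to $(0,1]$ by $\Omega(x)=(1-x)f(x)$.

\paragraph{The bound $F\geq\frac16$.} Let $\Theta(x)=\Omega(x)-(1-x)^2/3$. We have $\Omega\geq0.5348-0.985x$ on $(0,0.15]$ and $\Omega\geq0.4553(1-x)$ on $[0.15,1]$. The resulting lower bounds on $\Theta$ are concave, and checking endpoints gives
\begin{equation}\label{eq:Theta}
\Theta(x)\geq\frac{1-x}6\quad\text{for all }x,\qquad\qquad\Theta(x)\geq0.146\quad\text{for }x\leq\tfrac14.
\end{equation}
For $x<1$, (\ref{eq:basic}) gives $F(u)\geq\Theta(x)/(1-x)\geq\frac16$. For $x=1$, $F(u)=f_0$.

\paragraph{Part (b).} Here $m=(r-c)D(r)$ is constant. As $r$ increases, $x$ decreases, so $mf(x)$ does not decrease. Let $A$ be the area between the graph of $1/D$ and its chord over $[c,r]$. Then $m\eta=2A\,D(c)D(r)$. The slope of $1/D$ at $r$ is $1/m$, which gives $\partial_rA=\frac1{2D(c)}$. As $D(r)$ decreases, $\partial_r(m\eta)\leq D(r)$, as required.

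\paragraph{Part (a).} By scaling, assume that currently $c=0$, $r=1$ and $D(1)=1$, so that $D=1/u$. If $x=1$ then $B_D=0$ and $\partial_c\Phi_D=-f_0$, and the claim is clear. So let $x<1$, and let $\gamma=g'(0+)\geq0$.

As $c$ increases, $\partial_cx=1-x-\gamma$ and $\partial_cA=-\gamma/2$. From $g(t)\leq\min\{\gamma t,x(1-t)\}$ we get $\eta\leq\gamma/(\gamma+x)$, that is, $\gamma(1-\eta)\geq x\eta$. Since $m\eta=2A/x$ and $f'\leq0$,
$$\partial_c(m\eta)=-\frac{\gamma(1-\eta)+\eta(1-x)}x\leq-\frac\eta x,\qquad\partial_c(mf)=-f+(1-x-\gamma)f'\geq\Omega'(x).$$
Writing $G(x)=x\Omega'(x)+\kappa+Kx$, we obtain
\begin{equation}\label{eq:lhs}
x\big(\kappa D(c)+KD(r)+\partial_c\Phi_D\big)\geq G(x)+\frac\eta3.
\end{equation}
For $x<0.15$ we have $G(x)=\HH(\Omega(x))\geq\kappa+0.129x$. For $x\geq0.15$, with the right derivative at $0.15$, we have $G(x)=\kappa+(K-f_0)x\geq\kappa+0.656x$. In particular, (\ref{eq:lhs}) is positive.

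We next bound $B_D(0,p)$. Let $z=x/u_x(p)$, so that $x/p=(1-x)z/(1-z)$. Let $\mu=\max_{[0,p]}g\leq x\eta$. On $[0,p]$ we have $u(t)\geq u_x\big((t-\frac\mu{1-x})_+\big)$, and by concavity $g(p)\geq\mu(1-p)$. Hence
$$\int_0^p\Big(\frac1u-\frac1{u_x}\Big)\leq\frac\mu{1-x}\Big(\frac1x-\frac1{u_x(p)}\Big)=\frac{p\mu z}{x^2},\qquad\frac1{u(p)}-\frac1{u_x(p)}\geq\frac{\mu(1-p)z^2}{x^2}.$$
For $u=u_x$ we have $B_D(0,p)=\beta(z)/(1-x)$. Since $1-z+zp=\frac{1-z}{1-x}$, in general
$$B_D(0,p)\leq\frac{\beta(z)}{1-x}+\frac px\cdot\frac{\eta z(1-z)}{1-x}.$$
By (\ref{eq:lhs}), it remains to show that for all $z\in(0,1)$ and $\eta\in[0,1-x]$,
\begin{equation}\label{eq:goal}
G(x)+\frac\eta3\geq\Big(K\beta(z)-\Omega(x)+\frac{(1-x)\eta}3\Big)\frac z{1-z}+\frac{K\eta z(1-z)}{1-x}.
\end{equation}
Both sides are affine in $\eta$, so we check the two endpoints.

For $\eta=0$ we need $G(x)\geq\HH(\Omega(x))$. This is an equality for $x<0.15$. On $[0.15,1]$ the left side is affine and the right side is convex. At $0.15$ we have $G>0.21$ and $\HH<0.15$, and at $1$ we have $G>0.77$ and $\HH\leq K/4$.

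For $\eta=1-x$, the left side of (\ref{eq:goal}) is at least $0.418$ for all $x$, and at least $0.529$ for $x\geq\frac14$. The right side equals
$$K\big(\alpha(z)-z^2\big)-\Theta(x)\frac z{1-z}.$$
Replace $K$ by $1.1158$ and, using (\ref{eq:Theta}), replace $\Theta(x)$ by $0.146$ if $x\leq\frac14$ and by $0$ otherwise. This gives an upper bound $R(z)$ with $R''\leq-2$, so $R\leq R(\frac13)+R'(\frac13)^2/4$. In the first case $R(\frac13)<0.416$ and $|R'(\frac13)|<0.013$, so $R<0.417$. In the second case $R(\frac13)<0.489$ and $|R'(\frac13)|<0.341$, so $R<0.519$. This proves (\ref{eq:goal}). \hfill$\Box$

\section{Comparing the Potentials (Proof of Lemma \ref{lem:compare})}\label{app:compare}

We use the identities
\begin{gather}
C(u,v)=\kappa W(u)+\kappa W(v)+1-\int_0^1\Big(\frac1{u(t)}-1\Big)\Big(\frac1{v(1-t)}-1\Big)dt,\label{eq:C}\\
\int_0^1\frac{dt}{u_x(t)u_y(1-t)}=h(xy).\label{eq:hxy}
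\end{gather}
The second follows by partial fractions.

\subsection{A Separable Lower Bound on $C$}

For a profile $u$ let $\xi(t)=\frac{u(t)-t}{1-t}$. By convexity $\xi$ is nonincreasing, and $0\leq\xi\leq\xi(0)=x$. Let
$$a_u(t)=\frac{\xi(t)}{t+(1-t)\xi(t)}=1-\Big(\frac1{u(t)}-1\Big)\frac t{1-t},$$
which is also nonincreasing. Define $\hat x\in(0,x]$ by $\alpha(\hat x)=\int a_u$, and let
$$j(x)=\alpha(x)-\frac{\alpha(x^2)}2=\frac{\alpha(x)}{1+x},\qquad\overline F(u)=\kappa W(u)+j(\hat x).$$
For a linear profile, $\overline F(u_x)=\kappa h(x)+j(x)=\overline\Omega(x)/(1-x)$. We denote this by $\overline f(x)$.

\begin{lemma}\label{lem:sep}
All profiles $u,v$ satisfy $C(u,v)\geq\overline F(u)+\overline F(v)$.
\end{lemma}
\begin{proof}
Define $\hat y$ from $v$ as $\hat x$ is defined from $u$. By (\ref{eq:C}),
$$C(u,v)=\kappa W(u)+\kappa W(v)+\alpha(\hat x)+\alpha(\hat y)-\int_0^1a_u(t)\,a_v(1-t)\,dt.$$
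The function $a_u-\hat x/u_{\hat x}$ has integral zero. It has the sign of $\xi-\hat x$, so it is first nonnegative and then nonpositive. Since $a_v(1-t)$ is nondecreasing, replacing $a_u$ by $\hat x/u_{\hat x}$ does not decrease the last integral. We may then replace $a_v$ by $\hat y/u_{\hat y}$ in the same way. By (\ref{eq:hxy}), the integral is at most $\alpha(\hat x\hat y)$. Finally, $\alpha(e^{-t})=t/(e^t-1)$ is convex in $t$, so $\alpha(\hat x\hat y)\leq\frac12\alpha(\hat x^2)+\frac12\alpha(\hat y^2)$.
\end{proof}

\subsection{Comparing $\overline F$ with $F$}

We need one more inequality. For every profile $u$ and every $y\in(0,1]$,
\begin{equation}\label{eq:concave}
\int_0^1\frac{g(t)\,dt}{u_x(t)u_y(1-t)}\leq x\eta\cdot\max\{h(x),h(y)\}.
\end{equation}
Indeed, let $\ell$ be the affine function with the same integral and first moment as $g$. The centroid of a nonnegative concave function on $[0,1]$ lies in $[\frac13,\frac23]$, so $\ell$ is $x\eta$ times a convex combination of $t$ and $1-t$. Unless it vanishes, $g-\ell$ has the sign pattern $-,+,-$. Since it is orthogonal to affine functions, its integral against a convex function is nonpositive. The weight $1/(u_x(t)u_y(1-t))$ is log-convex, so we may replace $g$ by $\ell$. Now use $t\leq u_x(t)$ and $1-t\leq u_y(1-t)$.

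Call a profile \emph{critical} if $0.02\leq x\leq0.06$ and $\eta\leq0.1$.

\begin{lemma}\label{lem:margin}
Every profile has $\overline F(u)-F(u)\geq-0.002$. If $u$ is not critical, then $\overline F(u)-F(u)\geq0.002$.
\end{lemma}
\begin{proof}
Since $t\leq u(t)$,
$$\Pi:=\alpha(x)-\alpha(\hat x)=\int_0^1\frac{g}{u\,u_x}\cdot\frac t{1-t}\,dt\leq\int_0^1\frac{g(t)\,dt}{(1-t)u_x(t)}.$$

\emph{Case 1: $x\leq0.15$.} Since $\alpha-j$ is increasing and $W(u)\geq h(x)$,
$$\overline F(u)-F(u)\geq\overline f(x)-f(x)+\frac\eta3-\Pi.$$
For any $y\in(0,1]$, write $\frac1{1-t}=\frac1{u_y(1-t)}+\frac{yt}{(1-t)u_y(1-t)}$. Apply (\ref{eq:concave}) to the first term, and apply $g\leq x(1-t)$ and $t\leq u_x(t)$ to the second. This gives
\begin{equation}\label{eq:Pi}
\Pi\leq x\eta\max\{h(x),h(y)\}+xy\,h(y).
\end{equation}
We choose $y$ as in the following table.
\begin{center}
\begin{tabular}{c|c|c|c}
range of $x$ & $y$ & $\Pi-\eta/3$ is at most & $\overline f-f$ is at least\\ \hline
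$(0,0.02]$ & $0.004$ & $0.0014$ & $0.012$\\
$[0.02,0.06]$ & $0.004$ & $0.0014$ & $0$\\
$[0.06,0.075]$ & $0.013$ & $0.0044$ & $0.007$\\
$[0.075,0.09]$ & $0.028$ & $0.0094$ & $0.018$\\
$[0.09,0.12]$ & $0.08$ & $0.027$ & $0.031$\\
$[0.12,0.15]$ & $x$ & $0.052$ & $0.060$
\end{tabular}
\end{center}
In the first five rows $x\max\{h(x),h(y)\}\leq\frac13$, so $\Pi-\eta/3\leq y/3$. In the last row $\Pi\leq0.335(\eta+0.15)$. The last column uses Lemma \ref{lem:K} in the second row. In the other rows it uses $\overline f-f\geq\Delta(x)/(1-x)$ and the monotonicity of $\Delta$ from Appendix \ref{app:constant}.

The table proves the lemma except when $x\in[0.02,0.06]$ and $\eta>0.1$. In that case take $y=0.02$. Since $h(0.02)<4$, (\ref{eq:Pi}) gives $\eta/3-\Pi\geq\eta/3-0.24(\eta+0.02)>0.004$.

\emph{Case 2: $x\geq0.15$.} It suffices to show that $\overline F(u)+\eta/3\geq0.462$. The function $\theta(t)=\frac{g(t)}{x(1-t)}=1-\frac{\xi(t)}x$ is nondecreasing with values in $[0,1]$, and $\eta=2\int(1-t)\theta\geq(\int\theta)^2$. Chebyshev's integral inequality gives $\Pi\leq\int\theta x/u_x\leq\alpha(x)\sqrt\eta$. Applied to (\ref{eq:hxy}), it also gives $\alpha(y^2)\leq\alpha(y)^2$ for all $y$. So $j\geq q(\alpha)$, where $q(t)=t-t^2/2$ is increasing on $[0,1]$. Thus, for any $\alpha_0\in[0,\alpha(x)]$,
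\begin{align*}
\overline F(u)+\frac\eta3&\geq\kappa h(x)+q\big(\alpha_0(1-\sqrt\eta)\big)+\frac\eta3\\
&=\kappa h(x)+\Big[q(\alpha_0)-\alpha_0(1-\alpha_0)\sqrt\eta+\Big(\frac13-\frac{\alpha_0^2}2\Big)\eta\Big].
\end{align*}
The bracket is a quadratic in $\sqrt\eta$. In the first three rows below we minimize it over the real line. In the last row we use $\sqrt\eta\leq\sqrt{1-x}\leq0.71$.
\begin{center}
\begin{tabular}{c|c|c|c}
range of $x$ & $\alpha_0$ & $\kappa h(x)$ is at least & the bracket is at least\\ \hline
$[0.15,0.2]$ & $0.334$ & $0.2325$ & $0.2336$\\
$[0.2,0.3]$ & $0.402$ & $0.1988$ & $0.2639$\\
$[0.3,0.5]$ & $0.515$ & $0.1602$ & $0.3046$\\
$[0.5,1]$ & $0.693$ & $0.1156$ & $0.3487$
\end{tabular}
\end{center}
In each row the two bounds add up to more than $0.462$.
\end{proof}

\subsection{Completing the Proof}

\paragraph{The bound $F\leq F^*$.} We must show that $C(u,v)\geq F(u)+F(v)$. If one of the two profiles is not critical, this follows from Lemmas \ref{lem:sep} and \ref{lem:margin}.

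Suppose that both are critical. Let $y=v(0)$ and $\tilde g=u_y-v$. Then $v\geq u_y-y\,\eta(v)\geq0.9\,u_y$. In the integral in (\ref{eq:C}), replace first $u$ by $u_x$ and then $v$ by $u_y$. We have $1-v(1-t)\leq t\leq u(t)$ and $1-u_x(t)\leq1-t\leq v(1-t)$. So the two replacements decrease the integral by at most
$$\int_0^1\frac{g(t)/0.9+\tilde g(1-t)}{u_x(t)u_y(1-t)}\,dt\leq\frac{0.06\cdot4}{0.9}\big(\eta(u)+\eta(v)\big)\leq\frac{\eta(u)+\eta(v)}3,$$
where we used (\ref{eq:concave}) and $h(0.02)<4$. The replacements do not increase $W$. By Lemmas \ref{lem:sep} and \ref{lem:K},
$$C(u,v)+\frac{\eta(u)+\eta(v)}3\geq C(u_x,u_y)\geq\overline f(x)+\overline f(y)\geq f(x)+f(y).$$

\paragraph{The bound $\lambda\leq F^*$.} Let $w=W(u)$. If $w\leq5$, then $\lambda(w)=\frac16\leq F(u)\leq F^*(u)$. If $w>5$, then $\lambda(w)\leq\kappa w-0.4$, whereas Lemmas \ref{lem:sep} and \ref{lem:margin} give $F^*(u)\geq\kappa w-0.002$.

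\paragraph{The upper bound on $F^*$.} Since $\int_5^\infty\frac{w-1}{e^{w-1}-w}\,dw\leq\frac{5e^{-4}}{1-5e^{-4}}<0.101$, we have
$$\lambda(w)+K-\tfrac13\geq\max\{0.948,\ \kappa w+0.268\}.$$
We test $F^*$ with the profiles $u_1$ and $u_{0.15}$, both of which have $F=f_0\geq0.4553$. If $w\leq2.4$, the first gives $F^*(u)\leq\kappa w+0.661<0.94$. For the second, let $x_0\geq x$. Then $u\leq u_{x_0}$, and (\ref{eq:C}) and (\ref{eq:hxy}) give
$$F^*(u)\leq\kappa w+0.804-\big(h(0.15\,x_0)-h(x_0)-h(0.15)+1\big).$$
If $2.4\leq w\leq4$, then by (\ref{eq:basic}) we may take $x_0=\frac14$, and $F^*(u)\leq\kappa w+0.474<0.94$. If $w\geq4$, we may take $x_0=0.05$, and $F^*(u)\leq\kappa w+0.26$. \hfill$\Box$

\end{document}
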